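# Certifying Elastic Tubes from Periodic Data: A Semidefinite Tube–Gain Update with Finite-Sample Guarantees

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the tube–gain update of elastic tube-based model predictive control (MPC) for an unknown linear system with zonotopic disturbances and prior knowledge. Ghiasi, Kiumarsi and Modares gave a linear program whose feasibility implies that a polytopic error tube is λ-contractive. We give a semidefinite program that has the same worst-case guarantee and accepts every gain and contraction factor certified by theirs. We then prove an approximate converse for a reduced form of the program, which has polynomial size and needs no vertex enumeration.

Suppose that the data come from one stabilized trajectory of length $T$ under sufficiently rich periodic excitation. Suppose also that the disturbances are i.i.d., with a density bounded below on their zonotope. Then, with high probability, the factor certified for each gain exceeds that of the true plant by $O(1/T)$.

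For box tubes, uniform box noise of amplitude $\epsilon$, a coarse interval prior, and a class of well-conditioned, stable, fully actuated plants with $n$ states, the excess is $O(\epsilon n^{3/2}/T)$. In that setting this is optimal up to an absolute constant, among all methods with a worst-case guarantee and all experiments with the same input bound. The excess of the earlier linear program stays above $\epsilon\sqrt n/16$ there.

## 1. Introduction

A controller for a safety-critical system has to respect its constraints even when the model is learned from noisy measurements. Tube-based MPC does this by planning a nominal trajectory and confining the deviation from it to an error tube [2]. Any unnecessary width of the tube is taken away from the planner. It is therefore important to know how closely a tube certified from data can approach the tube of the true plant, and at what cost.

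Set-membership updates [3] and constrained matrix zonotopes [4] describe the models that the data cannot exclude. Ghiasi, Kiumarsi and Modares [1] combine the latter with prior knowledge and update the tube and the ancillary gain together. Their main result, [1, Theorem 1], is a sufficient condition for λ-contractivity. It has no converse, and its coefficients are maxima of norms over a polytope, for which they propose vertex enumeration. Subsequent work treats invariant-set synthesis [5], layered terminal sets [6], gain adaptation without a common quadratically stabilizing gain [7], and non-asymptotic guarantees for homothetic tubes [8].

A necessary and sufficient condition for data-driven invariance is due to Bisoffi, De Persis and Tesi [9]. It needs one multiplier block per vertex of the tube or of the model set, and a box tube has $2^n$ vertices. Sum-of-squares hierarchies for data-driven superstabilization are developed in [10]. Our certificates are also of a standard kind. They add products of linear inequalities [11] to a positive semidefinite form [12], as Xu and Burer [13] do in robust optimization. The new question is how much such a certificate loses on trajectory data.

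The closest statistical results bound the diameter of the set of consistent models. With $d$ regressors and box noise, Li et al. [14] obtain $\tilde O(n^{3/2}d^2/T)$, and Xu and Li [15] obtain $\tilde O(n^{3/2}d/T)$. The order $1/T$ is optimal for identification [16]. Used one row at a time with $d=O(n)$, the bound of [15] points to an excess factor $\tilde O(n^{3/2}/T)$ for the exponentially large exact test on a box, and $\tilde O(n^2/T)$ for an interval enclosure. However, a radius bound that holds with high probability is not a worst-case certificate. We show that periodic excitation lets a program of polynomial size certify the radius from the data.

The paper makes three contributions.

- We give an update that subsumes [1, Theorem 1] on every data set. Under periodic excitation and i.i.d. noise, we bound the conservatism of its reduced form explicitly, for all tubes, gains and nominal points at once (Theorem 1).
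- In the box setting of Section 4, we prove a lower bound that holds for every experiment and every method with a worst-case guarantee (Theorem 2). On a class of stable, fully actuated plants it matches the upper bound, with no logarithmic loss (Corollary 2).
- On one plant of this class, we show that the reduced program loses a factor $n^{1/4}$, up to a logarithm, when white binary excitation replaces periodic excitation (Proposition 2).

Averaging over periods is classical in identification [17]. Here the averages are taken only over samples whose disturbance is close to a given face of its bound. This selection is correlated with the regressors, and we control it by a martingale argument in reversed time.

**Notations and Definitions.** We write $x^i$ for a component and $X^{i,:}$ for a row. The norm $\|\cdot\|$ is the infinity norm, induced in the case of matrices, so for a row vector it is the sum of absolute values. The Euclidean and spectral norms are $\|\cdot\|_2$.

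Besides Hoeffding's inequality, we use the following standard facts [18, 19].

- A sum $X$ of independent Bernoulli variables with mean $\mu$ satisfies $\Pr(X\le\mu/2)\le e^{-\mu/8}$ and $\Pr(X\ge2\mu)\le e^{-\mu/3}$.
- A $c$-Lipschitz function of a standard Gaussian vector exceeds its mean by $t$ with probability at most $e^{-t^2/(2c^2)}$.
- The unit sphere of $\mathbb R^k$ has a $1/4$-net of at most $9^k$ points, and $\|Z\|_2\le2\max v^\top Zv'$ over two such nets.

**Definition 1 (Constrained matrix zonotope [4]).** The set $\langle G,C,\bar A,\bar B\rangle$ consists of the matrices $C+\sum_i\beta^iG_i$ with $\|\beta\|\le1$ and $\sum_i\beta^i\bar A_i=\bar B$, where $G_i$ and $\bar A_i$ are the blocks of $G$ and $\bar A$.

## 2. Problem Formulation

The plant is
$$x(t+1)=A^\star x(t)+B^\star u(t)+w(t),\tag{1}$$
with $x\in\mathbb R^n$ and $u\in\mathbb R^m$. Put $d=n+m$ and $\theta^\star=[A^\star\ B^\star]$.

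**Assumption 1.** The disturbance lies in the known zonotope $\mathcal Z_w=\{c_h+G_h\zeta:\|\zeta\|\le1\}$, where $G_h\in\mathbb R^{n\times s_w}$.

**Assumption 2.** The matrix $\theta^\star$ lies in a known constrained matrix zonotope $\mathcal M_{prior}$ with $s_\theta$ generators.

**Assumption 3.** The tube $\mathcal E=\{e:H_ee\le h_e\}$ is bounded, with $H_e\in\mathbb R^{q\times n}$ and $h_e>0$. The number $M_e$ bounds $\|e\|$ on $\mathcal E$.

### 2.1 Models Consistent with Data and Prior Knowledge

An experiment provides $z_k=[x(k);u(k)]$ and $x(k+1)$ for $0\le k<T$. Let $D_0=[X_0;U_0]$ and $X_1$ be the matrices with these columns.

Collect the coefficients of the prior and $T$ disturbance coefficients $\zeta_k$ in one vector $\beta\in\mathbb R^{s_c}$, where $s_c=s_\theta+Ts_w$. Let $\theta(\beta)$ be the matrix determined by the prior coefficients. Let $\mathcal A$ be the affine space defined by the equalities of the prior and by
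$$x(k+1)-\theta(\beta)z_k=c_h+G_h\zeta_k,\qquad0\le k<T.\tag{2}$$
Set $\mathcal B=\{\beta\in\mathcal A:\|\beta\|\le1\}$. Then $\mathcal M=\theta(\mathcal B)$ is exactly the set of models consistent with the data and the prior, and $\theta^\star\in\mathcal M$. When $D_0$ has full row rank, it is the refined open-loop set of [1].

### 2.2 Problem Statement

Fix a nominal pair $\bar z=[\bar x;\bar u]$ and the next nominal state $\bar x^+$. Under $u=\bar u+Ke$, the error $e=x-\bar x$ of a model $\theta$ evolves as
$$e^+=\theta z(e)-\bar x^++w,\qquad z(e)=\bar z+[I;K]e.\tag{3}$$
The tube is *λ-contractive* if $H_ee^+\le\lambda h_e$ for all $e\in\mathcal E$ and $w\in\mathcal Z_w$. The next tube is then $\lambda\mathcal E$. We allow $\lambda\ge1$, although shrinkage requires $\lambda<1$.

With $y^j=\|H_e^{j,:}G_h\|$, the least such factor is
$$\lambda(K,\theta)=\max_j\max_{e\in\mathcal E}\frac{H_e^{j,:}(\theta z(e)-\bar x^++c_h)+y^j}{h_e^j}.\tag{4}$$
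Write $\lambda_\star(K)=\lambda(K,\theta^\star)$. A pair $(K,\lambda)$ is *sound* if $\lambda\ge\lambda(K,\theta)$ for every $\theta\in\mathcal M$. Any method whose guarantee rests on Assumptions 1–3 alone must return sound pairs.

To state the result of [1], suppose that $D_0$ has full row rank. Let $C_w=c_h\mathbf 1^\top$ and $\bar x^+=(X_1-C_w)D_0^\dagger\bar z$. Define $\tilde W(\theta)=X_1-C_w-\theta D_0$ and
$$l^j=M_e\max_{\theta\in\mathcal M}\|H_e^{j,:}\tilde W(\theta)\|,\qquad\mu^j=\max_{\theta\in\mathcal M}|H_e^{j,:}(\theta\bar z-\bar x^+)|.$$
The norm in $l^j$ is the induced one, as the proof in [1] requires. Theorem 1 of [1] shows that $(U_0V,\lambda)$ is sound if $0<\lambda<1$ and, for some $Y\ge0$ and $\rho$,
$$\begin{gathered}Yh_e\le\lambda h_e-H_ec_h-\rho l-\mu-y,\\YH_e=H_e(X_1-C_w)V,\qquad X_0V=I,\qquad\|V\|\le\rho.\end{gathered}\tag{5}$$

We seek a program of polynomial size whose solutions are always sound and whose excess $\lambda-\lambda_\star(K)$ is as small as the data permit.

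## 3. Elastic Tube–Gain Update Framework

### 3.1 Certificate and Experiment Representation

The polytope $\mathcal B\times\mathcal E$ is the subset of $\mathcal A\times\mathbb R^n$ on which
$$\mathbf g(\beta,e)=[1;\ \mathbf 1-\beta;\ \mathbf 1+\beta;\ h_e-H_ee]$$
is nonnegative. Define a convex cone of quadratic functions on $\mathcal A\times\mathbb R^n$ by
$$\mathcal C=\{\mathbf g^\top(S+Q)\mathbf g:\ S\succeq0,\ Q\ge0\text{ entrywise}\}.\tag{6}$$
Write $f\le_{\mathcal C}f'$ if $f'-f\in\mathcal C$. Once $\mathcal A$ is parametrized, membership in $\mathcal C$ is a semidefinite constraint obtained by matching coefficients.

**Lemma 1.** *Under Assumptions 1–3 the following hold.*

(a) *Every member of $\mathcal C$ is nonnegative on $\mathcal B\times\mathcal E$.*

(b) *If $f,f'$ are affine and nonnegative on $\mathcal B\times\mathcal E$, then $f\in\mathcal C$ and $ff'\in\mathcal C$.*

(c) *Every quadratic function that is nonnegative on all of $\mathcal A\times\mathbb R^n$ belongs to $\mathcal C$.*

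(d) *If $\xi,\xi'$ are affine vector functions with $\|\xi\|_2^2\le_{\mathcal C}r^2$ and $\|\xi'\|_2^2\le_{\mathcal C}r'^2$, where $r,r'\ge0$, then $\pm\xi^\top\xi'\le_{\mathcal C}rr'$.*

*Proof.* Part (a) is immediate. In (b), the affine Farkas lemma gives $f=a^\top\mathbf g$ and $f'=a'^\top\mathbf g$ with $a,a'\ge0$. Take $Q=aa'^\top$, and note that $f'=1$ is allowed.

The function in (c) is a sum of squares of affine functions. Each of these becomes nonnegative on the bounded set $\mathcal B\times\mathcal E$ after adding a constant, so each is a linear combination of the entries of $\mathbf g$.

For (d) with $rr'>0$, use
$$rr'\mp\xi^\top\xi'=\frac{r'}{2r}(r^2-\|\xi\|_2^2)+\frac r{2r'}(r'^2-\|\xi'\|_2^2)+\frac{\|r'\xi\mp r\xi'\|_2^2}{2rr'}.$$
If $r=0$, then $\xi$ vanishes on $\mathcal B\times\mathcal E$. For large $c$, part (b) applies to both terms of $\pm\xi^i\xi'^i=(\pm\xi^i)(\xi'^i+c)+(\mp\xi^i)c$. The case $r'=0$ is symmetric. $\square$

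The next two assumptions are used only to bound conservatism. Soundness does not depend on them.

**Assumption 4.** The experiment starts from a deterministic state and uses $u(k)=K_0x(k)+\nu(k)$. The matrix $A_0=A^\star+B^\star K_0$ is Schur, and $\nu$ is deterministic with period $P$. The periodic response $\hat z_k=[\hat x_k;\hat u_k]$ obtained by replacing $w$ with its mean satisfies
$$\frac1P\sum_{p=0}^{P-1}\hat z_p\hat z_p^\top\succeq\kappa^2I,\qquad\kappa>0.\tag{7}$$
In particular, $P\ge d$.

**Assumption 5.** The disturbances in the experiment are i.i.d. The constant $\sigma_w>0$ satisfies
$$\mathbb E\exp\big(v^\top(w-\mathbb Ew)\big)\le\exp(\sigma_w^2\|v\|_2^2/2)\quad\text{for all }v.\tag{8}$$
An invertible matrix $F$ and constants $s_0,s_1\ge0$ satisfy, with $\bar w^i=\|F^{i,:}G_h\|$,
$$\Pr\big(\pm F^{i,:}(w-c_h)\ge(1-s_0-s_1\pi)\bar w^i\big)\ge\pi\tag{9}$$
for every $i$, both signs, and all $\pi\in[0,1]$.

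*Remark 1.* Such constants always exist: take for $\sigma_w$ the Euclidean radius of $\mathcal Z_w$, or any larger number, and $(s_0,s_1)=(2,0)$. Condition (9) is a boundary-visiting condition of the type used in [14, 15], and $s_0$ measures the looseness of the disturbance bound.

If $w$ has a density bounded below on $\mathcal Z_w$, relative to its affine hull, then one can take $s_0=0$. Choose independent facet normals as rows of $F$ and complete them with normals of the affine hull. A slab along a facet has probability at least proportional to its depth, which gives a finite $s_1$.

If $G_h$ has independent columns and $\zeta$ is uniform on the cube, let $F^{-1}$ complete $G_h$ to a basis. Then $\sigma_w=\|G_h\|_2$ and $(s_0,s_1)=(0,2)$ are valid in every dimension.

### 3.2 Semidefinite Tube–Gain Update

For each facet, define
$$\begin{aligned}\varphi_j&=\lambda h_e^j-y^j-H_e^{j,:}\big(\theta(\beta)z(e)-\bar x^++c_h\big),\\\psi_j&=\rho l^j+H_e^{j,:}\tilde W(\theta(\beta))Ve.\end{aligned}$$
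These functions are quadratic in $(\beta,e)$, and their coefficients are affine in $(K,\lambda,V,\rho)$. Let $\mathcal K$ be a polyhedron of admissible gains, which may encode input constraints or be the whole space. The update is
$$\min_{K\in\mathcal K,\ \lambda,\ V,\ \rho}\lambda\quad\text{s.t.}\quad\|V\|\le\rho,\qquad\varphi_j-\psi_j\in\mathcal C,\quad j=1,\dots,q.\tag{10}$$

The *reduced program* is (10) with $V=0$ and $\rho=0$. It has $q$ semidefinite blocks of order $1+2s_c+q$ and does not need the numbers $l^j$. The terms $\psi_j$ serve only to exploit these numbers when they are available.

Let $\gamma$ be the $H_\infty$ norm of $[I;K_0](zI-A_0)^{-1}$. For $\delta\in(0,1)$, set
$$\begin{gathered}b=\gamma\max\Big\{\sigma_w,\frac{\|x(0)-\hat x_0\|_2}{\sqrt P}\Big\},\qquad\tau=\max\Big\{1,\frac{\ln(4n/\delta)}{\sqrt P}\Big\},\\N=\Big\lceil\tau\max\Big\{20,\frac{800b^2}{\kappa^2}\Big\}\Big\rceil,\qquad\Delta_T=\frac3\kappa\Big(s_0+\frac{8s_1NP}T\Big).\end{gathered}\tag{11}$$
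The tube, the nominal point and the gain enter through
$$\omega=\max_j\frac{\sum_i|(H_eF^{-1})^{j,i}|\,\bar w^i}{h_e^j},\qquad R(K)=\|\bar z\|_2+\sqrt n\,M_e\|[I;K]\|_2.$$
In the last case of Remark 1, $\omega=\max_jy^j/h_e^j$. None of these constants is an input to (10).

**Theorem 1.** *Let Assumptions 1–3 hold.*

(i) *Every feasible point of (10) gives a sound pair $(K,\lambda)$. In particular, $\mathcal E$ is λ-contractive for the true plant.*

(ii) *If $(Y,V,\rho,\lambda)$ satisfies (5) and $U_0V\in\mathcal K$, then $(U_0V,\lambda,V,\rho)$ is feasible for (10).*

(iii) *Let Assumptions 4 and 5 also hold, and let $T\ge NP$. With probability at least $1-\delta$, simultaneously for all tubes, all nominal points and all $K\in\mathcal K$, the reduced program is feasible at*
$$\lambda=\lambda_\star(K)+\omega R(K)\Delta_T.\tag{12}$$
*When $s_0=0$, the excess is therefore at most $24s_1NP\,\omega R(K)/(\kappa T)$.*

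*Proof.* (i) On $\mathcal B\times\mathcal E$ we have $|H_e^{j,:}\tilde WVe|\le\rho l^j$, so $\psi_j\ge0$. Lemma 1(a) gives $\varphi_j\ge0$ there. By (4), this is soundness.

(ii) With $K=U_0V$ we have $[I;K]=D_0V$. The bilinear terms of $\varphi_j$ and $\psi_j$ cancel, leaving
$$\varphi_j-\psi_j=\lambda h_e^j-y^j-H_e^{j,:}c_h-\rho l^j-H_e^{j,:}(\theta(\beta)\bar z-\bar x^+)-Y^{j,:}H_ee.$$
This function is affine, and (5) makes it nonnegative on $\mathcal B\times\mathcal E$. Lemma 1(b) applies.

(iii) We select samples near the faces of the disturbance bound, show that their averages are close to the periodic response, and then build the certificate. In Steps 1 and 2, fix a row $i$ and a sign $\pm$.

*Step 1: selecting samples.* The *phase* of a time $k$ is $k\bmod P$. Every phase contains at least $T_P=\lfloor T/P\rfloor\ge N$ times. Put $\pi_0=2N/T_P$, so that $\pi_0\le4NP/T$. For an integer $a\ge1$, call $k$ a *hit of level $a$* if
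$$\pm F^{i,:}(w(k)-c_h)\ge(1-s_0-s_1a\pi_0)\bar w^i.$$
Let $a_p$ be the least level at which phase $p$ has at least $N$ hits. The variables $a_0,\dots,a_{P-1}$ are independent.

If $a\pi_0\ge1$, every time is almost surely a hit of level $a$. Otherwise, by (9), the expected number of such hits in a phase is at least $2aN$. In both cases
$$\Pr(a_p>a)\le e^{-aN/4}.$$
Thus $a_p-1$ is stochastically dominated by $4E_p/N$, where the $E_p$ are independent standard exponential variables.

Represent $E_p$ as half the squared norm of a standard Gaussian vector in $\mathbb R^2$. Then $\|E\|_2^{1/2}$ is a $2^{-1/2}$-Lipschitz function of these vectors, with mean at most $(2P)^{1/4}$. With probability at least $1-e^{-\tau\sqrt P}$,
$$\|E\|_2\le2\sqrt{2P}+2\tau\sqrt P\le5\tau\sqrt P.$$
Since $N\ge20\tau$, the vector $\mathbf a=(a_p)$ satisfies, with at least the same probability,
$$\|\mathbf a\|_2\le2\sqrt P.\tag{13}$$

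*Step 2: averaging in reversed time.* Fix a deterministic vector $\mathbf a$ of positive integers satisfying (13). Its entries sum to at most $2P$, so there are at most $\binom{2P}P\le4^P$ such vectors.

Let $\mathcal S_p$ consist of the **last** $N$ hits of level $a_p$ in phase $p$, or all of them if there are fewer. Whether $k\in\mathcal S_p$ depends only on $w(k),\dots,w(T-1)$. Let $\tilde Z(\mathbf a)\in\mathbb R^{d\times P}$ have columns
$$\frac1N\sum_{k\in\mathcal S_p}(z_k-\hat z_k).$$

Put $\tilde w(t)=w(t)-\mathbb Ew$ for $t\ge0$, and $\tilde w(-1)=x(0)-\hat x_0$. With $\Psi_l=[I;K_0]A_0^{l-1}$,
$$z_k-\hat z_k=\sum_{t=-1}^{k-1}\Psi_{k-t}\tilde w(t).$$
Fix unit vectors $v\in\mathbb R^d$ and $v'\in\mathbb R^P$. Set $\alpha_k=v'^p/N$ for $k\in\mathcal S_p$, and $\alpha_k=0$ at unselected times. Then $\|\alpha\|_2^2\le1/N$ and
$$v^\top\tilde Z(\mathbf a)v'=\sum_{t=-1}^{T-2}c_t^\top\tilde w(t),\qquad c_t=\sum_{k>t}\alpha_k\Psi_{k-t}^\top v.$$
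Convolution with $\Psi$ has norm at most $\gamma$, and so does its adjoint. Hence $\sum_t\|c_t\|_2^2\le\gamma^2/N$ for every realization. In particular, the term $t=-1$ is at most $b\sqrt{P/N}$.

Each $c_t$ depends only on disturbances after time $t$. Integrating over $w(0)$ first, then over $w(1)$, and so on, (8) gives for every real $\eta$
$$\mathbb E\exp\sum_{t\ge0}\Big(\eta\,c_t^\top\tilde w(t)-\tfrac12\eta^2\sigma_w^2\|c_t\|_2^2\Big)\le1.$$
Therefore $\sum_{t\ge0}c_t^\top\tilde w(t)$ is sub-Gaussian with variance proxy $b^2/N$. It exceeds $4b\sqrt{\tau P/N}$ with probability at most $e^{-8\tau P}$.

Take a union bound over $\mathbf a$ and over $1/4$-nets for $v$ and $v'$. There are at most $4^P9^{d+P}\le e^{6P}$ choices. Except with probability $e^{-2\tau P}$, every $\mathbf a$ satisfying (13) has
$$\|\tilde Z(\mathbf a)\|_2^2\le\frac{100b^2\tau P}N\le\frac{\kappa^2P}8.\tag{14}$$
In particular, this covers the random levels of Step 1 whenever they satisfy (13).

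Over all rows and both signs, the total failure probability is at most $4ne^{-\tau\sqrt P}\le\delta$. The rest of the proof is deterministic and holds for every tube.

*Step 3: certifying the radius.* Fix $i$ and define the affine function $\xi=\xi_i$ by
$$\xi^\top=F^{i,:}(\theta^\star-\theta(\beta)).$$
By (2), on $\mathcal B$ we have $|F^{i,:}(w(k)-c_h)+z_k^\top\xi|\le\bar w^i$. A hit of level $a$ therefore gives
$$\pm z_k^\top\xi\le\bar w^i(s_0+s_1a\pi_0).$$

Use superscripts $\pm$ for the levels and matrices obtained with the two signs. Let $\tilde z_p^\pm$ be the columns of $\tilde Z^\pm$, and put $\varsigma_p^\pm=\bar w^i(s_0+s_1a_p^\pm\pi_0)$. By (13),
$$\|\varsigma^\pm\|_2\le\bar w^i\sqrt P\,(s_0+8s_1NP/T).$$

For a given phase, set
$$f=\hat z_p^\top\xi,\qquad f_\pm=\varsigma_p^\pm\mp(\tilde z_p^\pm)^\top\xi.$$
Averaging over the $N$ selected hits of each sign shows that $-f_-\le f\le f_+$ on $\mathcal B$. The identity
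$$f_+^2+f_-^2-f^2=2(f_+-f)(f_-+f)+(f-f_++f_-)^2$$
and Lemma 1(b,c) give $f^2\le_{\mathcal C}f_+^2+f_-^2$. Sum over the phases and use (7), (14) and Lemma 1(c):
$$\begin{aligned}\kappa^2P\|\xi\|_2^2&\le_{\mathcal C}\|\varsigma^+-(\tilde Z^+)^\top\xi\|_2^2+\|\varsigma^-+(\tilde Z^-)^\top\xi\|_2^2\\&\le_{\mathcal C}2\|\varsigma^+\|_2^2+2\|\varsigma^-\|_2^2+\tfrac12\kappa^2P\|\xi\|_2^2.\end{aligned}$$
Rearranging and using $\sqrt8<3$ yields
$$\|\xi_i\|_2^2\le_{\mathcal C}(\bar w^i\Delta_T)^2.\tag{15}$$

*Step 4: certifying the tube.* Summing the products $(M_e-e^l)(M_e+e^l)$ gives $\|e\|_2^2\le_{\mathcal C}nM_e^2$. By Lemma 1(c),
$$\|[I;K]e\|_2^2\le_{\mathcal C}nM_e^2\|[I;K]\|_2^2.$$
Apply Lemma 1(d) to $\xi_i$, once with $[I;K]e$ and once with $\bar z$. This gives $\pm\xi_i^\top z(e)\le_{\mathcal C}\bar w^i\Delta_TR(K)$. Finally,
$$\begin{aligned}\varphi_j={}&\big[\lambda_\star(K)h_e^j-y^j-H_e^{j,:}(\theta^\star z(e)-\bar x^++c_h)\big]\\&+\Big[(\lambda-\lambda_\star(K))h_e^j+\sum_i(H_eF^{-1})^{j,i}\xi_i^\top z(e)\Big].\end{aligned}$$
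The first bracket is affine and nonnegative on $\mathcal E$, so it lies in $\mathcal C$. The second lies in $\mathcal C$ by (12) and the definition of $\omega$. $\square$

*Remark 2.* The proof uses $\theta^\star$ and the unobserved disturbances only to show that a certificate exists. The program searches for one using the data. Appending further samples, periodic or not, preserves every certificate of the reduced program, because the old entries of $\mathbf g$ remain available.

*Remark 3.* If $F$ is known, the dependence on $T$ can be moved offline. For each $i$, minimize $r_i^2$ over row vectors $c_i$ subject to $\|F^{i,:}\theta(\beta)-c_i\|_2^2\le_{\mathcal C}r_i^2$. This problem is convex in $c_i$ and $r_i^2-\|c_i\|_2^2$, and (15) shows that $r_i=\bar w^i\Delta_T$ is feasible. Let $F\theta_c$ have rows $c_i$. Then
$$\lambda(K,\theta_c)+R(K)\max_j\sum_i|(H_eF^{-1})^{j,i}|\,r_i/h_e^j$$
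is a sound factor, is convex in $K$, and has a description independent of $T$. On the event of Theorem 1(iii), its excess is at most $2\omega R(K)\Delta_T$.

### 3.3 Excitation and Tube Convergence Analysis

For controllable plants, condition (7) is met by shifted copies of a pseudorandom sequence, a familiar design in multivariable identification. Let $\Phi_0=[0;I]$ and $\Phi_l=[I;K_0]A_0^{l-1}B^\star$ for $l\ge1$.

**Proposition 1.** *Let $A_0$ be Schur, let $\ell\ge2$, and let $P\in[2m\ell,4m\ell]$ be prime. Put $\nu^i(k)=\chi(k+i\ell)$, where $\chi$ is the Legendre symbol modulo $P$. Then (7) holds with*
$$\kappa=\Big(\tfrac12\lambda_{\min}\Big(\sum_{l<\ell}\Phi_l\Phi_l^\top\Big)\Big)^{1/2}-\sum_{l\ge\ell}\|\Phi_l\|_2$$
*whenever this number is positive. If $(A^\star,B^\star)$ is controllable, it is positive for all large $\ell$.*

*Proof.* We have $\hat z_k=z_c+\sum_l\Phi_l\nu(k-l)$ for a constant $z_c$. Since $\chi$ has mean zero, $z_c$ only adds a positive semidefinite term to (7).

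The sum $\sum_k\chi(k)\chi(k+a)$ equals $P-1$ for $a\equiv0$ and $-1$ otherwise. The $m\ell$ signals $\nu^i(\cdot-l)$ with $0\le l<\ell$ are distinct shifts of $\chi$. Their normalized Gram matrix is therefore $I-\mathbf 1\mathbf 1^\top/P$, which lies between $I/2$ and $I$.

For a unit vector $v$, the root mean square of $v^\top\sum_{l<\ell}\Phi_l\nu(\cdot-l)$ is thus at least the first term of $\kappa$. Each remaining term has root mean square at most $\|\Phi_l\|_2$. The triangle inequality gives (7).

Under controllability, $[\Phi_0\ \cdots\ \Phi_n]$ has full row rank, while the tail sum tends to zero. $\square$

Next we iterate the update, as in [1], by setting $\mathcal E(t)=\alpha_t\mathcal E(0)$, $M_e(t)=\alpha_tM_e(0)$ and $\alpha_{t+1}=\lambda(t)\alpha_t$.

**Corollary 1.** *Work on the event of Theorem 1(iii), with $G_h\ne0$. Suppose that some $K\in\mathcal K$, $a\in[0,1)$ and $\alpha^\star>0$ satisfy*
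$$(A^\star+B^\star K)\mathcal E(0)\subseteq a\,\mathcal E(0),\qquad(A^\star+B^\star K)\alpha^\star\mathcal E(0)\oplus\mathcal Z_w\subseteq\alpha^\star\mathcal E(0).$$
*Let $g$ be the value of $\omega R(K)\Delta_T$ for $\mathcal E(0)$ and $\bar z=0$, and assume $a+g<1$. If the reduced program is solved to optimality at every step and $\bar z(t)\to0$, then*
$$\limsup_{t\to\infty}\alpha_t\le\alpha^\star\Big(1+\frac g{1-a-g}\Big).$$

*Proof.* Since $G_h\ne0$, every sound factor is positive, so $\alpha_t>0$. Let $\varepsilon_t=\max\{\alpha_t-\alpha^\star,0\}$. At a zero nominal point, the true closed loop maps $\alpha_t\mathcal E(0)$ into $(\alpha^\star+a\varepsilon_t)\mathcal E(0)$.

The quantity $\omega$ scales as $1/\alpha_t$, and the second term of $R(K)$ scales as $\alpha_t$. Multiplying (12) by $\alpha_t$ therefore gives
$$\alpha_{t+1}\le\alpha^\star+a\varepsilon_t+g\alpha_t+o(1),$$
where the last term depends only on the nominal trajectory. Hence $\varepsilon_{t+1}\le(a+g)\varepsilon_t+g\alpha^\star+o(1)$, and the claim follows. $\square$

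For $s_0=0$, the limiting tube is thus at most $1+O(1/T)$ times the known-model tube $\alpha^\star\mathcal E(0)$.

## 4. Benchmark Results

We compare the updates analytically in the following *box setting*.

- The tube is $\mathcal E=[-1,1]^n$, with $H_e=[I;-I]$ and $M_e=1$.
- The nominal point is zero, and the gains are unrestricted.
- The disturbances are i.i.d. uniform on $\mathcal Z_w$, with $c_h=0$, $G_h=\epsilon I$ and $0<\epsilon<1$.
- The prior is an interval matrix, with one generator per entry. It contains every matrix whose entries are within $1$ of those of $\theta^\star$.

Here $\lambda(K,[A\ B])=\epsilon+\|A+BK\|$. The margins $\varsigma_k=\epsilon-|w^1(k)|$ are i.i.d. uniform on $[0,\epsilon]$.

The lower bound uses Šidák's inequality [20]: the standard Gaussian measure of an intersection of origin-symmetric slabs is at least the product of their measures. Using it to find long vectors in a polytope is an idea of Gluskin [21].

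**Theorem 2.** *Consider any plant in the box setting. There is an event, depending only on the disturbances and of probability at least $1-e^{-n/4}-e^{-T/8}$, on which the following hold for every $r_x>0$ and every experiment with $\|x(k)\|_2\le r_x\sqrt n$ for $k<T$.*

(i) *Every sound pair satisfies*
$$\lambda\ge\epsilon+\min\Big\{1,\frac{\epsilon n^{3/2}}{72r_xT}\Big\}.$$

(ii) *Every solution of (5) satisfies*
$$\lambda\ge\epsilon+\frac{\epsilon n}{4\max_{k<T}\|x(k)\|}\ge\epsilon+\frac{\epsilon\sqrt n}{4r_x}.$$

*The inputs may be chosen adaptively, or even with knowledge of the plant and of all disturbances.*

*Proof.* (i) Let $\Gamma(s)$ be the standard Gaussian measure of $[-s,s]$. A square contains its inscribed disc, so $\Gamma(s)^2\ge1-e^{-s^2/2}$. Consequently,
$$\Gamma(s)^{-1/2}-1\le(1+2/s^2)^{1/4}-1\le\min\{2^{1/4}s^{-1/2},\ 1/(2s^2)\}.$$
The integral of the right side over $(0,\infty)$ is less than $3$.

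Put $t=\epsilon n/(12T)$. Then $\mathbb E\,\Gamma(\varsigma_k/t)^{-1/2}\le1+3t/\epsilon$. By independence and Markov's inequality,
$$\Pr\Big(\prod_k\Gamma(\varsigma_k/t)<e^{-n}\Big)\le e^{-n/2+3Tt/\epsilon}=e^{-n/4}.$$

Outside this event, Šidák's inequality shows that, whatever the states are,
$$\{v\in\mathbb R^n:|x(k)^\top v|\le r_x\sqrt n\,\varsigma_k/t\text{ for all }k<T\}$$
has Gaussian measure at least $e^{-n}$. On the other hand, the set $\{\|v\|_1\le n/6\}$ has Gaussian measure at most
$$(2\pi)^{-n/2}\frac{(n/3)^n}{n!}\le\Big(\frac e{3\sqrt{2\pi}}\Big)^n<e^{-n}.$$
The first set therefore contains some $v$ with $\|v\|_1>n/6$.

Put $\xi=tv/(r_x\sqrt n)$, and scale it down if necessary so that $\|\xi\|_1\le1$. Then $|x(k)^\top\xi|\le\varsigma_k$ for all $k$, and $\|\xi\|_1$ is at least the minimum in (i). Adding either $\xi^\top$ or $-\xi^\top$ to the first row of $A^\star$ gives a model in $\mathcal M$. For any $K$, the first closed-loop rows of these two models differ by $2\xi^\top$. One of them has norm at least $\|\xi\|_1$, which proves (i).

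(ii) By Hoeffding's inequality, $\sum_k|w^1(k)|\ge\epsilon T/4$ except with probability $e^{-T/8}$. Since $\theta^\star\in\mathcal M$, this gives $l^1\ge\epsilon T/4$. The constraints $X_0V=I$ and $\|V\|\le\rho$ imply
$$n=\operatorname{tr}(VX_0)\le\rho T\max_{k<T}\|x(k)\|.$$
Since $Yh_e\ge0$, the first row of (5) gives $\lambda\ge\epsilon+\rho l^1$. Combining the three bounds proves (ii). $\square$

**Corollary 2.** *In the box setting, let $m=n$ and $\|A^\star\|_2\le1/2$, and let the singular values of $B^\star$ lie in $[1/2,1]$. Experiments start at $x(0)=0$ and obey $\|u(k)\|\le1$. The known-model optimum is $\epsilon$, and there is an absolute constant $C$ for which the following hold.*

(i) *Use the input of Proposition 1 with $K_0=0$ and $\ell=5$, and let $T\ge Cn$. With probability at least $1-e^{-\sqrt n}$, the reduced program certifies*
$$\lambda\le\epsilon+C\epsilon n^{3/2}/T.$$

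(ii) *With the probability in Theorem 2, for every experiment, all sound pairs have*
$$\lambda\ge\epsilon+\min\{1,\ \epsilon n^{3/2}/(288T)\},$$
*and all solutions of (5) have $\lambda\ge\epsilon+\epsilon\sqrt n/16$.*

*Proof.* The gain $K=-(B^\star)^{-1}A^\star$ has $\lambda_\star(K)=\epsilon$ and $\|K\|_2\le1$, so $R(K)\le\sqrt{2n}$. Take $F=I$, $\sigma_w=\epsilon$ and $(s_0,s_1)=(0,2)$. Then $\omega=\epsilon$.

Proposition 1 gives $10n\le P\le20n$ and allows $\kappa=1/5$, since $8^{-1/2}-1/8>1/5$. Also $\gamma\le2$ and $\|\hat x_0\|_2\le2\sqrt n$, so $b\le2$. For $\delta=e^{-\sqrt n}$ we have $\tau=1$, because $\ln(4n)\le2\sqrt n$. Thus $N$ is bounded by an absolute constant, and (i) follows from (12).

Every admissible experiment has $\|x(k)\|_2\le4\sqrt n$, so (ii) is Theorem 2 with $r_x=4$. $\square$

On this class, an excess $\eta\le\epsilon$ requires and is achieved with $\Theta(\epsilon n^{3/2}/\eta)$ samples. An exact vertex-based test such as that of [9] can save only a constant factor. In contrast, on the event of Theorem 2, (5) certifies no contraction once $\epsilon\sqrt n\ge16$, however long the experiment is.

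The last result shows the roles of periodicity and of the term $S$ in (6). Its proof uses a projector as a moment matrix, a familiar device in semidefinite lower bounds (compare [22]).

**Proposition 2.** *In the box setting, let $A^\star=I/2$, $B^\star=I$, $n\ge2$ and $T\ge n^{3/2}$. Let the input have period $P\le T$, and let its entries within one period be independent uniform signs, independent of the disturbances. Put $L=\sqrt{8\ln T}$. With probability at least $1-e^{-n/12}-4/T^2$, every feasible point of the reduced program satisfies*
$$\lambda\ge\epsilon+\min\Big\{\frac14,\frac{\epsilon n^a}{32LT}\Big\}$$
*in each of the following cases:*

(i) *the input is white, that is $P=T$, and $a=7/4$;*

(ii) *the period is arbitrary, $S=0$ is imposed in (6), and $a=2$.*

*Proof.* Put $\varsigma=\epsilon n/(4T)$. Except with probability $e^{-n/12}$, at most $n/2$ times have $\varsigma_k<\varsigma$. Let $\Pi$ project orthogonally onto the complement of the span of the inputs at those times. Then $\operatorname{tr}\Pi\ge n/2$.

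Condition on the disturbances and on those inputs. The inputs at the remaining phases are still independent sign vectors. Hoeffding's inequality and a union bound over at most $2T^2$ events give, except with probability $4/T^2$,
$$\|\Pi u(k)\|\le L,\qquad|u(k)^\top\Pi u(k')|\le L\sqrt n\tag{16}$$
for all $k$, and for all $k'$ in a different phase from $k$.

Let $(K,\lambda)$ be feasible with $\lambda\le\epsilon+1/4$. Soundness gives $\|I/2+K\|\le1/4$. Hence $J=K^{-1}/4$ exists and $\|J\|\le1$.

Restrict the certificate for $\varphi_1$ to the models obtained by adding $\xi^\top$ to the first row of $B^\star$. On this affine family,
$$\varphi_1=\lambda-\epsilon-(I/2+K)^{1,:}e-\xi^\top Ke.$$
The constant entries of $\mathbf g$ are nonnegative. Up to positive factors, the other entries are $1\pm e^l$, terms $c\pm\xi^l$ with $c\ge1$, and two terms $c\pm u(k)^\top\xi$ for each time, with constants $\varsigma_k$ and $2\epsilon-\varsigma_k$.

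Define a linear functional $\mathcal L$ on quadratic functions by $\mathcal L1=1$, $\mathcal L\xi=\mathcal Le=0$, and
$$\mathcal L(ee^\top)=JJ^\top,\qquad\mathcal L(e\xi^\top)=rJ\Pi,\qquad\mathcal L(\xi\xi^\top)=\vartheta r^2\Pi.$$
In case (i), take $\vartheta=1$ and $r=\varsigma/(Ln^{1/4})$. Then $\mathcal L$ is the expectation under $(e,\xi)=(Jv,r\Pi v)$ for a uniform sign vector $v$, so it is nonnegative on squares. In case (ii), take $\vartheta=0$ and $r=\varsigma/L$.

We claim that $\mathcal L$ is nonnegative on each product of two entries of $\mathbf g$. Write the entries as $c+f$ and $c'+f'$, with $f,f'$ linear. The value is $cc'+\mathcal L(ff')$, which is nonnegative if the entries coincide. If an entry belongs to a time with $\varsigma_k<\varsigma$, then $\Pi u(k)=0$ and $\mathcal L(ff')=0$. The remaining nonconstant pairs are covered by (16):

- If neither entry belongs to a time, then $|\mathcal L(ff')|\le1\le cc'$.
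- If exactly one does, then $|\mathcal L(ff')|\le rL\le\varsigma\le cc'$.
- If both do and $\vartheta=0$, then $\mathcal L(ff')=0$.
- If $\vartheta=1$ and the times differ, then $|\mathcal L(ff')|\le r^2L\sqrt n\le\varsigma^2\le cc'$.
- If $\vartheta=1$ and they are the two entries of one time, then $|\mathcal L(ff')|\le r^2n\le\varsigma\epsilon\le cc'$, because $T\ge n^{3/2}$.

Applying $\mathcal L$ to the certificate gives
$$0\le\mathcal L\varphi_1=\lambda-\epsilon-r\operatorname{tr}(KJ\Pi)\le\lambda-\epsilon-rn/8.$$
Substituting the two values of $r$ completes the proof. $\square$

## 5. Conclusion

The semidefinite update keeps the worst-case guarantee of [1, Theorem 1] and accepts all of its designs. Under periodic excitation and i.i.d. disturbances that reach their bounds as in (9) with $s_0=0$, its polynomial-size reduced form approaches the contraction factor of the true plant at rate $1/T$. On the class of Corollary 2, the dependence on dimension, noise amplitude and data length is optimal among all sound methods and all admissible experiments.

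The constants in the upper bound are large and have not been optimized. The results concern the tube–gain update only, and do not address recursive feasibility of the surrounding MPC problem. The sharp dependence on dimension for general zonotopes and underactuated plants remains to be determined.

## References

[1] N. Ghiasi, B. Kiumarsi, H. Modares. Safe navigation with zonotopic tubes: An elastic tube-based MPC framework. arXiv:2512.21198, 2025.

[2] D. Q. Mayne, M. M. Seron, S. V. Raković. Robust model predictive control of constrained linear systems with bounded disturbances. *Automatica* 41, 2005.

[3] M. Lorenzen, M. Cannon, F. Allgöwer. Robust MPC with recursive model update. *Automatica* 103, 2019.

[4] A. Alanwar, A. Koch, F. Allgöwer, K. H. Johansson. Data-driven reachability analysis from noisy data. *IEEE Trans. Automatic Control* 68, 2023.

[5] C. Wang, D. Angeli. Data-driven synthesis of robust positively invariant sets from noisy data. arXiv:2603.22460, 2026.

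[6] Z. Zhang, B. Gheorghe, F. Stoican, A. Alanwar. Data-driven tube-based zonotopic predictive control with nonconvex layered terminal sets. arXiv:2604.02159, 2026.

[7] A. Dey, S. Bhasin. Adaptive tube MPC: Beyond a common quadratically stabilizing feedback gain. arXiv:2603.15912, 2026.

[8] C. Lei, S. Siriya, D. Nešić, Y. Pu. Learning-based homothetic tube MPC with non-asymptotic guarantees. arXiv:2607.12343, 2026.

[9] A. Bisoffi, C. De Persis, P. Tesi. Controller design for robust invariance from noisy data. arXiv:2007.13181, 2020.

[10] J. Miller, T. Dai, M. Sznaier. Data-driven stabilizing and robust control of discrete-time linear systems with error in variables. arXiv:2210.13430, 2022.

[11] H. D. Sherali, W. P. Adams. *A Reformulation-Linearization Technique for Solving Discrete and Continuous Nonconvex Problems*. Kluwer, 1999.

[12] P. A. Parrilo. *Structured Semidefinite Programs and Semialgebraic Geometry Methods in Robustness and Optimization*. PhD thesis, Caltech, 2000.

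[13] G. Xu, S. Burer. A copositive approach for two-stage adjustable robust optimization with uncertain right-hand sides. arXiv:1609.07402, 2016.

[14] Y. Li, J. Yu, L. Conger, T. Kargin, A. Wierman. Learning the uncertainty sets of linear control systems via set membership: A non-asymptotic analysis. *ICML*, 2024. arXiv:2309.14648.

[15] H. Xu, Y. Li. Non-asymptotic analysis of set membership estimation for linear systems with disturbances bounded by convex sets. arXiv:2406.00574, 2024.

[16] X. Zeng, J. Yu, N. Ozay. System identification under bounded noise: Optimal rates beyond least squares. Preprint, 2025.

[17] R. Pintelon, J. Schoukens. *System Identification: A Frequency Domain Approach*, 2nd ed. Wiley, 2012.

[18] S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[19] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

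[20] Z. Šidák. Rectangular confidence regions for the means of multivariate normal distributions. *J. Amer. Statist. Assoc.* 62, 1967.

[21] E. D. Gluskin. Extremal properties of orthogonal parallelepipeds and their applications to the geometry of Banach spaces. *Math. USSR-Sbornik* 64, 1989.

[22] A. Montanari, S. Sen. Semidefinite programs on sparse random graphs and their application to community detection. *STOC*, 2016.
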